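# The Power Envelope of Post-Selection Unit Root Tests on the Adaptive Lasso Solution Path

Claude

*Autonomous unpublished manuscript*

***Abstract***

We ask how much power a unit root test can have if it must be valid conditional on the model selected when the lagged level enters the adaptive Lasso or adaptive LAR path. For Gaussian ARMA errors and a growing lag order, we show that the set of active lags alone asymptotically determines the activation knot. Conditioning on this set and the entry sign therefore fixes the Dickey–Fuller t-ratio. We derive the resulting power envelope for alternatives $\varrho=1+c/T$. It exceeds the level $\alpha$ but *returns to $\alpha$* as $c\to-\infty$, behaving like $.05+.039|c|^{-1/2}$ for 5% tests. For autoregressive errors and slowly growing lag orders, the envelope is attained. In that setting the adaptive LAR spacing test has correct asymptotic size, as conjectured by Arnold and Reinschlüssel (2024a), but its local power equals its size.

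## 1 Introduction

Sequential regression procedures invite a significance test each time a variable enters the model. The post-selection literature accounts for the randomness of that model by controlling the type I error conditional on the selection (Fithian et al., 2014; Lee et al., 2016). For least angle regression (LAR; Efron et al., 2004), Tibshirani et al. (2016) condition on the active variables and their signs and obtain the spacing test.

Less is known about power. Loftus and Taylor (2014) and Azaïs et al. (2018) analyse the test at the first step of the path. Fithian et al. (2015) show that the tests of Tibshirani et al. (2016) can lose much power when several variables compete for entry, and they construct more powerful ones. These results concern particular tests. We know of no bound for *all* conditionally valid tests at the knot of a variable that enters among many correlated irrelevant regressors.

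This situation arises in augmented Dickey–Fuller (ADF) regressions. Arnold and Reinschlüssel (2024a), henceforth AR, use the activation knot of $y_{t-1}$ on the adaptive Lasso path as an unconditional unit root test $\tau$; see Arnold and Reinschlüssel (2024b) for a bootstrap version. AR also propose a spacing test for adaptive LAR and conjecture in their Remark 4 that it is asymptotically valid. Their simulations find it less powerful than $\tau$.

We ask whether a better post-selection test could close this gap. The answer is no. The irrelevant lags enter throughout the path, so the list of active lags records the current value of the penalty. A test that conditions on this list at the activation knot has conditioned on $\tau$ itself. Some information remains because the unit root problem has a two-dimensional sufficient statistic, and we determine the power that it supports. This power is bounded away from one and falls back to the nominal level for distant local alternatives, where the power of $\tau$ tends to one.

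Section 2 describes the setup. Section 3 states and discusses the results, and Section 4 concludes. Proofs are collected in Appendix A.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_q$ the $\ell_q$ norm. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $x^\pm:=\max(\pm x,0)$. We abbreviate "with probability approaching one" by w.p.a.1. The constant $C$ may change between occurrences.

## 2 Adaptive solution paths in autoregressions

We consider
$$y_t=\varrho y_{t-1}+u_t,\qquad a(L)u_t=\varepsilon_t,\qquad a(L)=1-\sum_{j\ge1}\delta_j^\star L^j,\qquad t=1,\dots,T,$$
with $y_t=u_t=0$ for $t\le0$. We write $\mathrm P_c$ and $\mathrm E_c$ when $\varrho=1+c/T$, $c\le0$.

**Assumption 1** (Errors). *The $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$. The power series $a$ converges and has no zeros on a disc of radius greater than one.*

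**Assumption 2** (Lag order). *$p\to\infty$ and $p=o(T^{1/3})$. Unless $a$ is a polynomial, also $p/\log T\to\infty$.*

Assumption 1 covers all causal and invertible Gaussian ARMA errors. The upper rate in Assumption 2 is that of AR. Selected models do not depend on the scale of the data, so we set $\sigma=1$.

We regress $\Delta y_t$ on $y_{t-1},\Delta y_{t-1},\dots,\Delta y_{t-p}$ for $t=p+1,\dots,T$. As in AR's implementation, the penalty weights are the reciprocal absolute OLS estimates (Zou, 2006), which makes the path invariant to rescaling regressors. Let $X$ have columns $y_{t-1}/(\sum_t y_{t-1}^2)^{1/2}$ and $\Delta y_{t-j}/\sqrt T$, indexed by $0,1,\dots,p$. Put $G:=X'X$, and let $z$ be the OLS coefficient vector, whose entries are non-zero almost surely. The adaptive Lasso $b(\lambda)$ minimises
$$\|\Delta y-Xb\|^2+2\lambda\sum_{j=0}^p|b_j|/|z_j|.$$
Adaptive LAR uses the same weights and the LARS algorithm, but never removes a variable.

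For either path, let $d(\lambda):=z-b(\lambda)$ and $\xi(\lambda):=X'(\Delta y-Xb(\lambda))=Gd(\lambda)$. Both paths have the following properties (Efron et al., 2004).

- **(L1)** $b$ is continuous, and finitely many knots divide $(0,\infty)$ into intervals. Each interval has an active set $A$ and signs $s_j$ such that $b_j(\lambda)=0$ for $j\notin A$ and $|z_j|\xi_j(\lambda)=s_j\lambda$ for $j\in A$. On the unbounded interval, $A=\emptyset$.
- **(L2)** $|z_j\xi_j(\lambda)|\le\lambda$ for all $j$ and $\lambda$.

Let $\lambda_0$ be the first (largest) activation knot of $y_{t-1}$. AR's statistic is $\tau:=\lambda_0/\widehat\sigma^2$, with $\widehat\sigma^2$ the OLS residual variance. The *selected model* $\widehat{\mathcal A}\subseteq\{1,\dots,p\}$ is the active set immediately above $\lambda_0$, and the *entry sign* is $\widehat s:=\operatorname{sgn}\xi_0(\lambda_0)$. Unless stated otherwise, our results hold for both paths.

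With $\tilde y_t:=a(L)y_t$, define $U_T:=T^{-1}\sum_{t=1}^T\tilde y_{t-1}\Delta\tilde y_t$ and $V_T:=T^{-2}\sum_{t=1}^T\tilde y_{t-1}^2$. The likelihood ratio is
$$L_{T,c}:=\mathrm{dP}_c/\mathrm{dP}_0=\exp(cU_T-c^2V_T/2).$$
Under $\mathrm P_0$, $(U_T,V_T)\xrightarrow{d}(U,V)$, where for a standard Wiener process $W$ we put
$$U:=\tfrac12\big(W(1)^2-1\big),\quad V:=\int_0^1W(r)^2\mathrm dr,\quad D:=U/\sqrt V,\quad L_c:=e^{cU-c^2V/2}.$$
Here $D$ is the limit of the Dickey–Fuller t-ratio. Since $\mathrm EL_c=1$, the measures $\mathrm P_c$ are contiguous to $\mathrm P_0$; cf. Elliott et al. (1996).

## 3 Testing for non-stationarity conditional on the selected model

### 3.1 The selected model determines the activation knot

Let $\Gamma=(\gamma_{i-j})$ be the doubly infinite autocovariance matrix of the stationary version of $u_t$. Let $\Gamma_p$ be its $p\times p$ section and $G^\circ:=\operatorname{diag}(1,\Gamma_p)$. We first bound the shrinkage along the whole path.

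**Proposition 1.** *Under Assumptions 1 and 2, there is a constant $B$, depending only on $a$, such that for every $\eta>0$ the event*
$$\Omega_T(\eta):=\Big\{\|d(\lambda)\|_\infty\le B\sqrt\lambda\ \text{ and }\ \|\xi(\lambda)-G^\circ d(\lambda)\|_\infty\le\eta\sqrt\lambda\ \text{ for all }\lambda>0\Big\}$$
*occurs w.p.a.1 under $\mathrm P_0$.*

*Proof.* See Appendix A.

For the adaptive Lasso, Amann and Schneider (2018, Lemma 1) prove the related inequality $d_j(Gd)_j\le\lambda$. Their argument uses the sign constraints of the Lasso, which LAR lacks. We use an averaged version that holds for both paths and turn it into a bound free of $p$.

**Theorem 1.** *Under Assumptions 1 and 2, there are non-random functions $g_T\ge0$, not depending on $c$, such that under every $\mathrm P_c$,*
$$\tau=g_T(\widehat{\mathcal A})+o_p(1)\qquad\text{and}\qquad \widehat s\,\sqrt{g_T(\widehat{\mathcal A})}=U_T/\sqrt{V_T}+o_p(1).$$

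*Proof.* See Appendix A.

For white noise errors the mechanism is simple. Lag $j$ enters near $z_j^2$, so the share of active lags at $\lambda_0$ is close to $2\Phi(-\sqrt\tau)$. With serial correlation, the lags interact and the Lasso may remove some of them, so there is no such formula. The proof instead counts long runs of consecutive *inactive* lags, inside which the path is nearly explicit.

### 3.2 The selective power envelope

**Definition 1** (Selective validity). *Tests $\psi_T\in[0,1]$ are selectively valid at level $\alpha\in(0,1)$ if*
$$\mathrm E_0\Big[\big(\mathrm E_0[\psi_T\mid\widehat{\mathcal A},\widehat s\,]-\alpha\big)^+\Big]\to0 .$$

This is an asymptotic form of the criterion of Fithian et al. (2014). By Jensen's inequality, it is implied by validity conditional on any finer information, such as the order of entry and the signs used by Tibshirani et al. (2016). The tests may use the entire sample and may depend on the true $a$ and $\sigma$. Define
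$$\Pi_\alpha(c):=\sup\big\{\mathrm E[\psi L_c]:\ \psi=\psi(U,V)\in[0,1],\ \ \mathrm E[\psi\mid D]\le\alpha\big\}.$$

**Theorem 2.** *Under Assumptions 1 and 2, all selectively valid tests satisfy*
$$\limsup_{T\to\infty}\mathrm E_c\psi_T\le\Pi_\alpha(c)\qquad\text{for every }c<0.$$

*Proof.* See Appendix A.

The bound is free of nuisance parameters. It differs from the envelope of Elliott et al. (1996) only in that the size constraint is imposed conditional on $D$. This changes its shape.

**Theorem 3.** *Let $q_1:=\Phi^{-1}(1-\alpha/2)$ and $q_2:=\Phi^{-1}((1+\alpha)/2)$.*

1. *As $c\to-\infty$,*
$$\Pi_\alpha(c)=\alpha+\frac{q_1\varphi(q_1)+q_2\varphi(q_2)}{2\sqrt{\pi|c|}}+o\big(|c|^{-1/2}\big).$$
2. *$\Pi_\alpha$ is continuous, $\Pi_\alpha(c)>\alpha$ for all $c<0$, and $\sup_{c\le0}\Pi_\alpha(c)<1$.*

*Proof.* See Appendix A.

For $\alpha=.05$, the coefficient of $|c|^{-1/2}$ is about $.039$. In contrast, the limit of $\tau$ grows like $|c|/2$, so its local power tends to one. By a diagonal argument, every selectively valid test therefore has asymptotic power at most $\alpha$ against some sequence $c_T\to-\infty$ against which $\tau$ is consistent.

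**Remark 1.** In a locally asymptotically normal problem, the t-ratio is asymptotically sufficient and conditioning on it leaves no power. Here $V$ is informative even when $D$ is known, which is why $\Pi_\alpha(c)>\alpha$. Part 1 of Theorem 3 gives the rate at which this extra information disappears towards the stationary region.

**Remark 2.** Theorem 2 concerns conditioning at the activation knot of $y_{t-1}$. It does not restrict tests that condition on the model at a fixed $\lambda$ (Lee et al., 2016). Nor does it cover tests that do not condition on which variable enters next (Fithian et al., 2015).

### 3.3 Sharpness and comparison with the spacing test

Let $\lambda_+>\lambda_0>\lambda_-$ be the knots adjacent to $\lambda_0$, set to $\infty$ or $0$ if absent. On the adaptive LAR path, the spacing p-value used by AR is
$$\mathcal S:=\frac{\Phi(\lambda_+\nu/\widehat\sigma)-\Phi(\lambda_0\nu/\widehat\sigma)}{\Phi(\lambda_+\nu/\widehat\sigma)-\Phi(\lambda_-\nu/\widehat\sigma)},$$
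where $\nu$ is the norm of the change in slope of $\lambda\mapsto Xb(\lambda)$ at $\lambda_0$.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

1. *On the adaptive LAR path and under every $\mathrm P_c$, $\lambda_+-\lambda_-\xrightarrow{p}0$ and*
$$\mathcal S=\frac{\lambda_+-\lambda_0}{\lambda_+-\lambda_-}+o_p(1).$$
2. *If $a$ is a polynomial, there is a sequence $\bar p_T\to\infty$ such that the following hold whenever $p\le\bar p_T$.*

   *(a) For each $c<0$, some selectively valid tests satisfy $\mathrm E_c\psi_T\to\Pi_\alpha(c)$.*

   *(b) For each $c\le0$, $\mathcal S$ converges under $\mathrm P_c$ to the uniform distribution on $(0,1)$.*

*Proof.* See Appendix A.

Part 2(a) shows that the bound in Theorem 2 cannot be lowered under our assumptions. For $c=0$, part 2(b) confirms AR's conjecture in this setting, although $D$ is not Gaussian. Part 1 explains why: $\Phi$ cancels, and $\mathcal S$ only records the position of $\lambda_0$ between two nearby knots. This position is asymptotically uniform under local alternatives too, so the spacing test has local power $\alpha$.

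## 4 Conclusion and outlook

With many lags, the model selected at the activation knot of $y_{t-1}$ asymptotically determines that knot. No test that is valid conditional on this model and the entry sign can match the local power function of $\tau$. The power deficit that AR observe for the spacing test thus cannot be removed by choosing another conditional statistic.

Several questions remain open. Theorems 1 and 2 hold throughout Assumption 2, but we prove attainment and the uniform limit of $\mathcal S$ only for slowly growing $p$. Our results let $p\to\infty$ before $c\to-\infty$ and do not quantify the loss for small $p$. Under white noise errors, the largest knot of a lag is about $2\log p$, which suggests that selective tests regain power near $|c|=4\log p$. We have not proved this. Detrended data and AR's information-enriched weight would also require separate envelopes.

## Appendix

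### A Proofs

We work under $\mathrm P_0$ unless stated otherwise. Statements of the form $o_p(1)$ carry over to $\mathrm P_c$ by contiguity.

The Toeplitz matrices $\Gamma$ and $\Sigma:=\Gamma^{-1}$ have symbols $|a|^{-2}$ and $|a|^2$ on the unit circle. Hence there are $c_0\in(0,1]$ and $\vartheta\in(0,1)$ such that both are bounded below by $c_0I$ and have entries of order $\vartheta^{|i-j|}$. We write $\Sigma_m$ for the $m\times m$ section of $\Sigma$ and put $H:=G-G^\circ$. A *window* is a set of $m$ consecutive indices in $\{1,\dots,p\}$.

**Lemma 1.** *Let $\mu:=\sqrt T(\delta_1^\star,\dots,\delta_p^\star)'$ and $e_j:=T^{-1/2}\sum_tu_{t-j}\varepsilon_t$ for $j=1,\dots,p$.*

*(a) $\|H\|=O_p(p/\sqrt T)$.*

*(b) $z_0=U_T/\sqrt{V_T}+o_p(1)$, $\|z_{1:p}-\mu-\Gamma_p^{-1}e\|=o_p(1)$ and $\widehat\sigma^2\xrightarrow{p}1$.*

*(c) For fixed $m$, the empirical distribution of $z_I$ over all windows $I$ converges weakly, in probability, to $N(0,\Sigma_m)$.*

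*Proof.* (a) After increasing $\vartheta$ if necessary, $\operatorname{Cov}(u_s,u_t)=\gamma_{s-t}+O(\vartheta^{s+t})$ for $s,t\ge1$. Therefore $|\operatorname{Cov}(y_s,u_t)|\le C$ and $|\operatorname{Cov}(y_s,y_t)|\le CT$. The Gaussian fourth-moment formula gives, uniformly in $1\le i,j\le p$,
$$\mathrm E(G_{ij}-\gamma_{i-j})^2\le C/T,\qquad \mathrm E\Big(\sum_ty_{t-1}u_{t-j}\Big)^2\le CT^2 .$$
By the Beveridge–Nelson decomposition, $y_t-\tilde y_t/a(1)$ is adapted and has bounded variance, where $a(1)>0$. Thus
$$T^{-2}\sum_ty_{t-1}^2=\frac{V_T}{a(1)^2}+o_p(1),\qquad T^{-1}\sum_ty_{t-1}\varepsilon_t=\frac{U_T}{a(1)}+o_p(1).\tag{A1}$$
Bounding $\|H\|$ by the Frobenius norm proves (a).

(b) The truncation error $r_t:=\sum_{j>p}\delta_j^\star u_{t-j}$ satisfies $\mathrm E\|r\|^2\to0$ by Assumption 2. We have $z-(0,\mu')'=G^{-1}X'(\varepsilon+r)$ and $\|X'\varepsilon\|=O_p(\sqrt p)$. By (a), replacing $G$ with $G^\circ$ causes an error $O_p(p^{3/2}/\sqrt T)=o_p(1)$. With (A1), this gives the first two claims. The residual sum of squares is $\|\varepsilon+r\|^2-O_p(p)$, which gives the third.

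(c) Fix $\epsilon>0$. Take any sequence of pairs of windows at distance at least $\epsilon p$ from each other and from both ends of $\{1,\dots,p\}$. For $j$ in either window, $\mu_j\to0$. Moreover, the $j$th columns of $\Gamma_p^{-1}$ and $\Sigma_p$ differ by $o(1)$ in norm, because $\Gamma\Sigma=I$ and the $j$th column of $\Sigma$ has vanishing norm outside $\{1,\dots,p\}$. Also $\|\operatorname{Cov}(e)-\Gamma_p\|\to0$ by the moment bound in (a).

A fixed linear combination of the two windows of $z$ therefore equals $l'e+o_p(1)$ with $\|l\|_1\le C$. The variance of $l'e$ tends to that of the same combination of two independent $N(0,\Sigma_m)$ vectors. Now $l'e$ is a centred Gaussian quadratic form whose matrix has spectral norm $O(T^{-1/2})$, so it is asymptotically normal.

Since $\epsilon$ is arbitrary, the average of any bounded continuous function of $z_I$ over all windows has the required limiting mean and a vanishing variance. ∎

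The next lemma uses the exponential weighting of Combes and Thomas (1973).

**Lemma 2.** *Let $A$ be $G^\circ$ or $\Sigma_m$. There is $\kappa>0$, independent of the dimension, such that for all $j$ and $x$, with $\chi_k:=e^{-\kappa|k-j|}$,*
$$\sum_k\chi_k^2x_k(Ax)_k\ge\frac{c_0}2\sum_k\chi_k^2x_k^2 .$$
*In particular, $\|x\|_\infty\le C\|Ax\|_\infty$.*

*Proof.* With $v_k:=\chi_kx_k$, the left side is $v'Av+\sum_{i,k}v_iv_kA_{ik}(\chi_i/\chi_k-1)$. The second term is at most $C\|v\|^2\sum_{h\in\mathbb Z}\vartheta^{|h|}(e^{\kappa|h|}-1)$ in modulus. This is below $c_0\|v\|^2/2$ for small $\kappa$. The Cauchy–Schwarz inequality then gives $|x_j|\le\|v\|\le2c_0^{-1}\|\chi\|\|Ax\|_\infty$. ∎

**Proof of Proposition 1.** For an index set $A$, let $b^A$ be the OLS estimator restricted to $A$ and $d^A:=z-b^A$. Then $d^A_k=z_k$ for $k\notin A$ and $(Gd^A)_k=0$ for $k\in A$. Hence
$$d_k^A(Gd^A)_k=z_k(Gd^A)_k\quad\text{for all }k.\tag{A2}$$
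On an interval with active set $A$, (L1) gives
$$d(\lambda)=d^A+\lambda h,\qquad h_A=G_{AA}^{-1}\big(s_j/|z_j|\big)_{j\in A},\qquad h_{A^c}=0.\tag{A3}$$
So $d(\lambda)/\lambda$ has derivative $-d^A/\lambda^2$. It is continuous and vanishes at infinity. Writing $A(v)$ for the active set at $v$, we obtain
$$d(\lambda)=\int_\lambda^\infty d^{A(v)}\,\frac{\lambda}{v^2}\,\mathrm dv=:\langle d^A\rangle ,$$
an average with respect to a probability density. By (A2) and (L2),
$$\big\langle d_k^A(Gd^A)_k\big\rangle=z_k\xi_k(\lambda)\le\lambda.\tag{A4}$$

W.p.a.1, $\|H\|\le c_0/2$. Summing (A4) over $k$ then yields $\langle\|d^A\|^2\rangle\le2(p+1)\lambda/c_0$, and so
$$\big\langle\|Hd^A\|^2\big\rangle\le\eta_T^2\lambda,\qquad\eta_T:=\|H\|\sqrt{2(p+1)/c_0}=o_p(1).$$
As $\xi-G^\circ d=Hd$, Jensen's inequality gives the second bound in $\Omega_T(\eta)$.

For the first bound, fix $j$ and let $\mathcal E:=\langle\sum_k\chi_k^2(d_k^A)^2\rangle$. Apply Lemma 2 to $d^A$ with the matrix $G^\circ=G-H$, average, and use (A4) and Cauchy–Schwarz:
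$$\tfrac12c_0\,\mathcal E\le\lambda\|\chi\|^2+\eta_T\sqrt{\lambda\mathcal E}.$$
If $\eta_T\le1$, this implies $d_j(\lambda)^2\le\mathcal E\le B^2\lambda$ for a constant $B$. ∎

For a window $I$, let $\lambda_I$ be the largest activation knot of a lag in $I$. For $x\in\mathbb R^m$, let $Q(x):=\max_j|x_j(\Gamma_mx)_j|$. We identify $I$ with $\{1,\dots,m\}$ where convenient.

**Lemma 3.** *Let $x\in\mathbb R^m$ vanish in its first $n$ and last $n$ coordinates, and let $\eta\le1$. On $\Omega_T(\eta)$, every window with $\|z_I-x\|_\infty<\eta$ satisfies*
$$|\lambda_I-Q(x)|\le C(1+\|x\|_\infty)(\eta+\vartheta^n)(1+\lambda_I),$$
*where $C$ depends only on $a$.*

*Proof.* At $\lambda=\lambda_I$ we have $d_I=z_I$ and $\max_{j\in I}|z_j\xi_j|=\lambda_I$. For the $2n$ outer coordinates, $x_j=0$ and $|z_j\xi_j|\le C\eta\sqrt{\lambda_I}$. Any other $j\in I$ is at distance more than $n$ from the complement of $I$. Splitting $\sum_k\gamma_{j-k}d_k$ into the terms inside and outside $I$ gives
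$$|\xi_j-(\Gamma_mx)_j|\le C\eta+C(\vartheta^n+\eta)\sqrt{\lambda_I}.$$
In both cases $|z_j\xi_j-x_j(\Gamma_mx)_j|$ obeys the stated bound. Take maxima over $j$. ∎

**Proof of Theorem 1.** Part (a) identifies the knot. Parts (b) and (c) show that the frequency of inactive runs separates any two values of the knot. Part (d) constructs $g_T$.

(a) At $\lambda_0$ we have $d_0=z_0$ and $\lambda_0=|z_0\xi_0|$. On $\Omega_T(\eta)$, therefore, $|\xi_0-z_0|\le\eta\sqrt{|z_0\xi_0|}$. Since $\eta$ is arbitrary, $\xi_0/z_0\xrightarrow{p}1$. By Lemma 1(b),
$$\widehat s\sqrt{\lambda_0}=U_T/\sqrt{V_T}+o_p(1),\qquad\tau=\lambda_0+o_p(1).$$
It remains to recover $\lambda_0$ from $\widehat{\mathcal A}$.

(b) Fix $0<\ell_1<\ell<\ell_2$ and put $R:=B\sqrt{\ell_1}$. For $m>4n$, define the taper
$$\omega_i:=\min\big\{1,\ (i-n)^+/n,\ (m+1-n-i)^+/n\big\},\qquad i\in\mathbb Z .$$
Write $\omega x$ for the coordinatewise product, and define
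$$K_m:=\{x\in[-R,R]^m:Q(\omega x)\le\ell\},\qquad O_m:=\{x':\|x'-\omega x\|_\infty<\eta\text{ for some }x\in K_m\}.$$
The set $K_m$ is compact and contains a neighbourhood of zero, and $O_m$ is open. Call a window *empty* if it does not meet $\widehat{\mathcal A}$. We claim that $n$ and $\eta\le1$ can be chosen, independently of $m$, so that on $\Omega_T(\eta)$:

- (i) if $\lambda_0\le\ell_1$, every empty window has $z_I\in K_m$;
- (ii) if $\lambda_0\ge\ell_2$, every window with $z_I\in O_m$ is empty.

For (i), evaluate the path at $\lambda_0$, where $z_I=d_I$ and $\|d\|_\infty\le R$. Since $|\omega_j-\omega_k|\le|j-k|/n$ and $\omega$ vanishes outside $I$, for $j\in I$ we have
$$\big|(\Gamma_m(\omega z_I))_j-\omega_j(G^\circ d)_j\big|\le R\sum_k|\gamma_{j-k}||\omega_k-\omega_j|\le CR/n .$$
By (L2), $Q(\omega z_I)\le\ell_1+R\eta\sqrt{\ell_1}+CR^2/n$. This is at most $\ell$ for large $n$ and small $\eta$.

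For (ii), Lemma 3 gives $\lambda_I\le\ell+C(1+R)(\eta+\vartheta^n)(1+\lambda_I)$. For large $n$ and small $\eta$, this forces $\lambda_I<\ell_2\le\lambda_0$. Fix such $n$ and $\eta$.

(c) Let $\mathrm N_m$ be the law $N(0,\Sigma_m)$ and $f$ its density. We show that
$$\mathrm N_m(O_m)>\mathrm N_m(K_m)\quad\text{for large }m.\tag{A5}$$
By Lemma 2, the partial derivatives of $\log f$ are bounded on $[-R-1,R+1]^m$ by a constant $C_1$ independent of $m$.

Split $x$ into its $4n$ outer coordinates and the vector $v$ of its $m-4n$ inner coordinates, on which $\omega=1$. Let $K'$ be the projection of $K_m$ onto $v$. Let $f_0(v)$ be the value of $f$ when the outer coordinates are zero. The derivative bound gives $\mathrm N_m(K_m)\le C_2\int_{K'}f_0$, with $C_2$ independent of $m$.

Let $h(u):=h_0e^{2(C_1+1)u}$, with $h_0>0$ so small that $h<\eta$ and $h'\le1$ on $[-R,R]$. The map $\Psi(v):=(v_i+h(v_i))_i$ is injective. For each $v\in K'$, the section of $O_m$ over $\Psi(v)$ contains a cube of side $2\eta$. Hence, for some $c_2>0$ independent of $m$,
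$$\mathrm N_m(O_m)\ge c_2\int_{\Psi(K')}f_0=c_2\int_{K'}f_0(\Psi(v))\prod_i\big(1+h'(v_i)\big)\,\mathrm dv .$$
Now $\log f_0(\Psi(v))\ge\log f_0(v)-C_1\sum_ih(v_i)$ and $\log(1+h')\ge h'/2=(C_1+1)h$. Therefore
$$\mathrm N_m(O_m)\ge(c_2/C_2)\,e^{(m-4n)h(-R)}\,\mathrm N_m(K_m).$$
Since $\mathrm N_m(K_m)>0$, (A5) follows.

(d) Fix $m$ satisfying (A5) and a threshold strictly between the two probabilities. Let $\iota_T(\ell_1,\ell_2)$ indicate that the proportion of empty windows exceeds this threshold. It is a function of $\widehat{\mathcal A}$ alone. By (i), (ii), Lemma 1(c) and the portmanteau theorem,
$$\mathrm P_0(\lambda_0\le\ell_1,\ \iota_T=1)+\mathrm P_0(\lambda_0\ge\ell_2,\ \iota_T=0)\to0 .$$
For an integer $N$, put $g_{T,N}:=N^{-1}\sum_{i=1}^{N^2}\iota_T(i/N,(i+1)/N)$. Then
$$\mathrm P_0\big(\lambda_0\le N,\ |g_{T,N}-\lambda_0|>2/N\big)\to0.$$
As $\lambda_0=O_p(1)$, we may take $g_T:=g_{T,N_T}$ with $N_T\to\infty$ slowly enough. ∎

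**Lemma 4.** *The pair $(W(1),V)$ has a density. Conditional on $D=-v$, the density of $N:=2vW(1)$ converges pointwise to $\varphi$ as $v\to\infty$. For large $v$, its value at $n$ is at most $Ce^{-n^2/4}$.*

*Proof.* We use the classical formula (Borodin & Salminen, 2002)
$$\mathrm E\big[e^{-\zeta^2V/2};\,W(1)\in\mathrm dx\big]=F(\zeta)\,\mathrm dx,\qquad F(\zeta):=\Big(\frac{\zeta}{2\pi\sinh\zeta}\Big)^{1/2}e^{-x^2\zeta\coth(\zeta)/2}.$$
The function $F$ is analytic for $\operatorname{Re}\zeta>0$. As a function of $\zeta^2/2$, it is integrable on vertical lines in the right half-plane. So a joint density $f(x,h)$ exists and is given by Laplace inversion.

Let $|x|\le1$ and $M:=(1+x^2)/2$. For $\operatorname{Re}\zeta\ge1$,
$$F(\zeta)=\sqrt{\zeta/\pi}\,\exp\big\{-M\zeta+O(|\zeta|e^{-2\operatorname{Re}\zeta})\big\}.$$
For small $h$, move the inversion contour to $\zeta=M/h+\mathrm iw$, $w\in\mathbb R$. This is permitted because the integrand decays exponentially in $|\operatorname{Im}\zeta|$ between the contours. We obtain
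$$f(x,h)=\frac{e^{-M^2/(2h)}}{2\pi^{3/2}}\int\zeta^{3/2}e^{-hw^2/2+O(|\zeta|e^{-1/h})}\mathrm dw=\frac{M^{3/2}e^{-M^2/(2h)}}{\sqrt2\,\pi h^2}\,\big(1+o(1)\big)$$
as $h\to0$, uniformly in $|x|\le1$. The last step follows by rescaling $w$ by $\sqrt h$ and dominated convergence.

On $D=-v$ we have $|x|<1$ and $h=(1-x^2)^2/(4v^2)$, with $|\partial h/\partial v|=2h/v$. Up to a uniform factor $1+o(1)$, the conditional density of $W(1)$ is thus proportional to
$$(1+x^2)^{3/2}(1-x^2)^{-2}\exp\big\{-2v^2x^2/(1-x^2)^2\big\}.$$
At $x=n/(2v)$ this tends to $e^{-n^2/2}$. For $v\ge1$, half of the exponent absorbs the factor $(1-x^2)^{-2}$, which leaves the bound $Ce^{-n^2/4}$. Dominated convergence handles the normalising constant. ∎

**Proof of Theorem 2.** By Lemma 4, $(D,V)$ has a density. Given $D$, the ratio $L_c=\exp(cD\sqrt V-c^2V/2)$ is an at most two-to-one function of $V$, so its conditional law is continuous. Let $k_c(D)$ be its conditional $(1-\alpha)$-quantile and $\psi_c:=1\{L_c>k_c(D)\}$. Then $\mathrm E[\psi_c\mid D]=\alpha$.

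For $\psi\in[0,1]$ and $k\ge0$,
$$\psi L\le\psi k+(L-k)^+,\tag{A6}$$
with equality at $(\psi_c,L_c,k_c(D))$. Hence
$$\Pi_\alpha(c)=\mathrm E[\psi_cL_c]=\alpha\,\mathrm Ek_c(D)+\mathrm E\big(L_c-k_c(D)\big)^+ .$$
In particular, $k_c(D)$ is integrable.

Let $k\ge0$ be bounded and continuous, and put $\widehat D_T:=\widehat s\,g_T(\widehat{\mathcal A})^{1/2}$. As $\widehat D_T$ is a function of $(\widehat{\mathcal A},\widehat s)$, Definition 1 gives $\mathrm E_0[\psi_Tk(\widehat D_T)]\le\alpha\mathrm E_0k(\widehat D_T)+o(1)$. By (A6) and $\mathrm E_0L_{T,c}=1$,
$$\mathrm E_c\psi_T\le\alpha\,\mathrm E_0k(\widehat D_T)+1-\mathrm E_0\min\{L_{T,c},k(\widehat D_T)\}+o(1).$$
By Theorem 1, $(L_{T,c},\widehat D_T)\xrightarrow{d}(L_c,D)$. The right side thus tends to $\alpha\mathrm Ek(D)+\mathrm E(L_c-k(D))^+$. Letting $k(D)\to k_c(D)$ in $L^1$ completes the proof. ∎

**Proof of Theorem 3.**

1\. Put $\theta:=-c$. In this proof, $\mathrm E_c$ denotes expectation under the limit measure with density $L_c$. We have $\Pi_\alpha(c)=\mathrm E_c\beta(D)$, where
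$$\beta(D):=\max\big\{\mathrm E[\psi\bar L\mid D]:\ \mathrm E[\psi\mid D]=\alpha\big\},\qquad\bar L:=L_c/\mathrm E[L_c\mid D].$$

We first expand $\beta$. On $D=-v<0$ we have $\sqrt V=(1-W(1)^2)/(2v)$, and so
$$\log L_c=\frac{v^2}2-\frac{(Z-\epsilon N^2)^2}2,\qquad Z:=\frac\theta{2v}-v,\qquad\epsilon:=\frac\theta{8v^3}.$$
Thus $\bar L$ is proportional to $e^Y$, with $Y:=\epsilon ZN^2-\epsilon^2N^4/2$. Suppose that $v$ is large, $\epsilon\le1$ and $|\epsilon Z|\le1/8$. Then
$$|e^Y-1-\epsilon ZN^2|\le\epsilon^2(1+Z^2)N^4e^{N^2/8}.$$
By Lemma 4, the right side has conditional mean $O(\epsilon^2(1+Z^2))$. By Jensen's inequality, $\mathrm E[e^Y\mid D]$ is bounded away from zero. It follows that
$$\bar L=1+\epsilon Z\big(N^2-\mathrm E[N^2\mid D]\big)$$
up to a remainder of conditional $L^1$ norm $O(\epsilon^2(1+Z^2))$.

The linear term is maximised by rejecting for large $|N|$ if $Z>0$ and for small $|N|$ if $Z<0$. Note that
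$$\int_{|n|>q}(n^2-1)\varphi(n)\,\mathrm dn=\int_{|n|<q}(1-n^2)\varphi(n)\,\mathrm dn=2q\varphi(q).$$
Lemma 4 therefore gives, as $v\to\infty$,
$$\beta=\alpha+2\epsilon\big\{Z^+q_1\varphi(q_1)+Z^-q_2\varphi(q_2)\big\}\big(1+o(1)\big)+O\big(\epsilon^2(1+Z^2)\big).\tag{A7}$$

We next integrate (A7). Under the alternative, $\mathrm dW=-\theta W\mathrm dr+\mathrm d\widetilde W$ for a Wiener process $\widetilde W$, and
$$\operatorname{Cov}(W(r),W(s))=\big(e^{-\theta|r-s|}-e^{-\theta(r+s)}\big)/(2\theta).$$
Hence $J:=W(1)^2+|2\theta V-1|$ satisfies $\mathrm E_cJ^2=O(1/\theta)$. For a small fixed $j_0$, the event $\{J>j_0\}$ has probability $O(1/\theta)$ and can be discarded. On its complement, $D<0$ and
$$v=\sqrt{\theta/2}\,\big(1+O(J)\big),\qquad\epsilon=(8\theta)^{-1/2}\big(1+O(J)\big),\qquad Z=O(\sqrt\theta J).$$
So (A7) applies there, and $Z1\{J\le j_0\}$ is bounded in $L^2$. Furthermore,
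$$Z=V^{-1/2}\int_0^1W\mathrm d\widetilde W+\epsilon N^2\xrightarrow{d}N(0,1)$$
by the martingale central limit theorem, since $2\theta V\xrightarrow{p}1$ and $N=O_p(1)$. By uniform integrability, $\sqrt{8\theta}\,\mathrm E_c[\epsilon Z^\pm;J\le j_0]\to(2\pi)^{-1/2}$. Substituting in (A7) proves part 1.

2\. For $c<0$, $L_c$ is non-degenerate given $D$, so $\mathrm E[\psi_cL_c\mid D]>\alpha\mathrm E[L_c\mid D]$. Since also $L_c>0$, we have $\alpha<\Pi_\alpha(c)<1$. Continuity follows from $|\Pi_\alpha(c)-\Pi_\alpha(c')|\le\mathrm E|L_c-L_{c'}|$ and Scheffé's lemma. As $\Pi_\alpha(0)=\alpha$ and $\Pi_\alpha(c)\to\alpha$ for $c\to-\infty$, the supremum is attained and is less than one. ∎

**Proof of Theorem 4.**

1\. Fix $\ell>0$. Let $x\in\mathbb R^{2n+1}$ have central coordinate $\sqrt{\ell/\gamma_0}$ and all others zero, so that $Q(x)=\ell$. By Lemma 1(c), w.p.a.1 some window has $\|z_I-x\|_\infty<\eta$. By Lemma 3 with large $n$ and small $\eta$, any given neighbourhood of $\ell$ contains the knot of a lag w.p.a.1. Since $\lambda_0\xrightarrow{d}D^2\in(0,\infty)$, we get $\lambda_+-\lambda_-\xrightarrow{p}0$ and $\lambda_\pm/\lambda_0\xrightarrow{p}1$.

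Write $A=\widehat{\mathcal A}$. By (A3) and continuity, $\lambda_0\nu$ is the distance between the OLS fits on $A$ and on $A\cup\{0\}$. Hence, w.p.a.1,
$$\lambda_0\nu\le C|(Gd^A)_0|\le C\big(|z_0|+\|H\|\|d^A\|\big).$$
Since $b(\lambda_0)$ is supported on $A$, we have $\|Xd^A\|^2\le\|Xd(\lambda_0)\|^2$. The latter is at most $(p+1)\lambda_0$ by (A4) and Jensen's inequality. Thus $\lambda_0\nu=O_p(1)$. Applying the mean value theorem to the numerator and denominator of $\mathcal S$ proves part 1.

2\. We first fix $p\ge\deg a$. The proofs of Lemma 1(a), (b) and Proposition 1 still apply. By the martingale functional central limit theorem (Chan & Wei, 1988),
$$(U_T,V_T,z_{1:p}-\mu)\xrightarrow{d}(U,V,z^\circ),\qquad z^\circ\sim N(0,\Gamma_p^{-1})\text{ independent of }W.$$
Let $\mathcal M:=\{j:\delta_j^\star\ne0\}$. By Proposition 1, w.p.a.1 all $j\in\mathcal M$ are active for all $\lambda\le\sqrt T$. Any other variable can be active only if $\lambda=|z_j\xi_j|\le C|z_j|\sqrt\lambda$, so its knots are $O_p(1)$.

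Below $\sqrt T$, the algorithm therefore starts from $A=\mathcal M$. It finds each knot among the roots of the affine equations $|z_j|\xi_j(\lambda)=\pm\lambda$ for $j\notin A$ and, for the Lasso, $b_j(\lambda)=0$ for $j\in A\setminus\mathcal M$. By (A3), their coefficients converge to those of a limit problem. That problem has $G=G^\circ$, zero weights on $\mathcal M$, $z_0=D$, and $z_j=z_j^\circ$ for the other lags.

In the limit problem, the coefficients for the lags are non-zero rational functions of $z^\circ$ on each orthant. The roots for two lags $j\neq k$ are different functions:

- If $j\notin A$, letting $z_j\to0$ sends the root for $j$ to zero, but generically not the root for $k$.
- If $j,k\in A$, letting $|z_j|\to\infty$ makes the root for $j$ diverge, but generically not the root for $k$.

The root for the level is $D^2$, which is continuously distributed and independent of $z^\circ$. Ties thus have probability zero. So the sequence of active sets is almost surely unchanged by small perturbations of the coefficients, and the knots depend continuously on them.

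As $G^\circ$ is block diagonal, the limiting path of the lags depends only on $z^\circ$. Let $\mathcal A_p(\lambda)$ be its active set, and let $\Lambda_p^\pm(\lambda)\in[0,\infty]$ be its knots adjacent to $\lambda$. The continuous mapping theorem gives
$$\big(U_T,V_T,\widehat{\mathcal A},\widehat s,\lambda_0,\lambda_\pm\big)\xrightarrow{d}\big(U,V,\mathcal A_p(D^2),\operatorname{sgn}D,D^2,\Lambda_p^\pm(D^2)\big).\tag{A8}$$
This holds jointly with the ratio in part 1, read as one if $\lambda_+=\infty$. Choose $\bar p_T\to\infty$ so slowly that the bounded Lipschitz distance between the two sides, including this ratio, vanishes uniformly over $\deg a\le p\le\bar p_T$. Models and signs carry the discrete metric. Now let $p\to\infty$ with $p\le\bar p_T$.

(a) Let $\psi(U,V)\in[0,1]$ be Lipschitz. The quantity $\mathrm E_0|\mathrm E_0[\psi(U_T,V_T)\mid\widehat{\mathcal A},\widehat s\,]-\alpha|$ is the maximum of $\mathrm E_0[(\psi-\alpha)\,k(\widehat{\mathcal A},\widehat s)]$ over functions $k$ with values $\pm1$. By (A8) and the independence of $z^\circ$ and $W$, its upper limit is at most
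$$\mathrm E\big|\mathrm E[\psi\mid D]-\alpha\big|\le\mathrm E|\psi-\psi_c| .$$
By contiguity, $\mathrm E_c\psi(U_T,V_T)\to\mathrm E[\psi L_c]$. Letting $\psi\to\psi_c$ in $L^1$ slowly enough as $T\to\infty$ gives the required tests.

(b) We use Poincaré's method of arbitrary functions. The $L_{T,c}$ are uniformly integrable, so (A8) carries over to $\mathrm P_c$ when the limit law is reweighted by $L_c$. After reweighting, $D^2$ still has a density and is independent of the lag knots. These knots partition $(0,\infty)$ into cells. By part 1, the length of the cell containing $D^2$ tends to zero in probability, and $\mathcal S$ is asymptotically distributed as the relative position of $D^2$ in that cell.

Condition on the knots and replace the density of $D^2$ by its average on each cell of length at most $\delta$. As $\delta\to0$, the $L^1$ error vanishes uniformly over partitions, as one sees by approximating the density with a continuous function of compact support. For fixed $\delta$, the longer cells carry vanishing probability. On each short cell, the relative position is exactly uniform under the averaged density. This proves (b). ∎
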